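# The Large-Vocabulary Capacity of Embedding-Based Retrieval Under Token Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliably a document can be retrieved from a token-erased query through $K$-dimensional embeddings. Documents have $L$ i.i.d. tokens, and the query consists of the tokens of one of them. The two encoders are arbitrary real-valued maps chosen before the corpus is drawn. The receiver knows the transmission schedule and the erasure locations. The corpus size $n$ and the vocabulary size $N$ grow while $K$ and $L$ stay fixed.

Without repetition, the optimum is as follows. List the tokens by decreasing inverse document frequency (IDF), stop at the $\lfloor K/2\rfloor$-th erasure, and add the IDF values of the survivors. An explicit scheme succeeds when this sum exceeds $(1+\gamma)\log n$, for any fixed $\gamma>0$. Asymptotically, no scheme succeeds more often than the sum reaches $(1-\gamma)\log n$. For uniform terms, long enough documents and erasure probability $\epsilon$, letting $K$ grow then gives a capacity of $\frac{1-\epsilon}{2\epsilon}\log N$ per dimension, with a strong converse. We also find the optimal query-dependent repetition rule when $K$ is large and every IDF is small relative to $\log n$. The converse assumes no margin or precision bound. The matching construction uses very long integers.

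**Index Terms:** Information retrieval, dense embeddings, token erasure, importance-aware encoding, strong converse.

## I. Introduction

Dense retrieval is the first stage of many retrieval-augmented generation systems. One encoder maps each document to $\mathbb R^K$, a second maps the query, and the document with the largest inner product is returned. If the query crosses an unreliable link, some of its tokens are lost. A document vector is computed once and must then serve every erasure pattern.

In this paper, we optimize over all pairs of encoders. We consider i.i.d. documents, a query copied from the target document, and encoders that do not see the realized corpus. In the limit of a large corpus and vocabulary, with dimension and document length fixed, the answer is that *each erased token costs two dimensions*. Theorem 1 gives the optimal success probability for every $K\ge2$ and shows that it is optimal to rank tokens by IDF. Theorem 2 treats importance-aware repetition when $K$ is large and no single token dominates. It shows that one should maximize the expected surviving IDF while keeping the expected number of lost transmitted tokens below $K/2$.

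Retrieval under token erasure was introduced by Ghasvarianjahromi, Barr, Yakimenka and Kliewer [1], building on [2]. They derive a Gaussian approximation for the error of a fixed TF-IDF retriever. For embeddings, they allocate repetitions by maximizing an additive importance score and evaluate this rule experimentally. Their work leaves open what embeddings can achieve and whether an additive score is the right objective. In our model, their objective is justified once the score is taken to be IDF and a dimension constraint is added.

A separate literature studies embedding dimension without erasures. It relates dimension to margins and sign-rank [3], [4], [6], determines the dimension needed to realize all top-$k$ sets [5], and separates single-vector from multi-vector models [7], [8]. The margin-free bounds among these concern a whole prescribed relevance or score matrix. They do not settle our question: a relevance matrix with one relevant document per query can be realized in the plane. Here the limit arises because the encoders must work on a fresh corpus.

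Our construction starts from the quotient of characteristic polynomials used in set reconciliation [9]. Squaring a linear identity, as in [10], would turn that quotient into a score at a quadratic cost in dimension. We obtain a linear cost by separating the scales of the roots. The converse extends the van Kampen–Flores argument [11]; related Borsuk–Ulam methods for sign-rank appear in [12], [13]. Its main step shows that the dimension restricts the homology of the family of failing erasure patterns. We convert this into a probability bound with the method of Stanley's upper bound theorem [14], whose use in reliability goes back to Ball and Provan [15]. For repetition, we adapt the sampling lemma of Gärtner and Welzl [16].

Section II states the model, and Section III constructs the encoders. Section IV proves the converse and the two theorems. Section V evaluates the limit numerically, and Section VI concludes.

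## II. Problem Statement

### A. Notation & Terminology

Logarithms are natural, and $[L]=\{1,\dots,L\}$. We write $x_S=(x_i)_{i\in S}$ and $w(S)=\sum_{i\in S}w_i$. A *complex* $\Delta$ is a family of subsets of $[L]$ that contains $\emptyset$ and is closed under taking subsets. Its restriction to $W\subseteq[L]$ is $\Delta_W$. Reduced homology $\tilde H$ has coefficients in $\mathbb F_2$, with $\tilde H_{-1}(\{\emptyset\})=\mathbb F_2$. Throughout, $K\ge2$, $\epsilon\in(0,1)$, and
$$\kappa=\lfloor K/2\rfloor,\qquad p=1-\epsilon .$$

### B. System Model

Terms in the vocabulary $[N]$ have probabilities $\pi_t>0$. The corpus consists of $n$ independent documents, each with law $\mathsf P=\pi^{\otimes L}$. The IDF of term $t$ is
$$\zeta(t)=\log(1/\pi_t).$$
A document contains $t$ with probability between $\pi_t$ and $L\pi_t$, so $\zeta$ is within $\log L$ of the usual population IDF.

The transmitter holds one document $X$ of the corpus, the *target*, and sees no other. As a function of $X$, it chooses a *schedule*: an ordering of the $L$ positions and repetition counts $r_i\ge0$. Each transmitted copy is erased independently with probability $\epsilon$. Token $i$ is therefore *lost* with probability $\epsilon^{r_i}$, and an unsent token counts as lost. Let $S$ be the set of surviving positions.

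The receiver observes the schedule, $S$ and $X_S$, and computes from them a query vector $u\in\mathbb R^K$. Each document $x$ is stored as a vector $\theta(x)\in\mathbb R^K$. The receiver returns the document maximizing $\langle u,\theta(x)\rangle$, breaking ties uniformly. Let $P_s=1-P_e$ be the probability that it returns the target. In [1], success means agreement with the erasure-free decision. We cannot use that criterion when optimizing the encoders, since a constant query encoder would satisfy it.

A *scheme* consists of the scheduling rule and the two encoders. These are arbitrary functions that may depend on $n$, $\pi$ and $\epsilon$, but not on the realized corpus. This restriction is essential, because a query encoder that knows the corpus can carry out the search itself.

Let $P_n^*(K)$ be the supremum of $P_s$ over schemes with all $r_i=1$. Let $P_n^*(K,B)$ be the supremum over schemes with $\sum_i r_i\le B$.

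**Assumption 1 (Asymptotic framework).** The parameters $L,K,B,\epsilon$ are fixed, and $n\to\infty$. The vocabulary size and $\pi$ may depend arbitrarily on $n$.

The results are nontrivial when $N$ grows like a power of $n$. Any limit in $K$ is taken after the limit in $n$.

## III. Analysis

This section constructs encoders that work with any scheduling rule. Here, the tokens of each document are indexed by their rank in that document's own schedule.

### A. Importance Score

For a given ordering, let $S^{[\kappa]}$ be the set of survivors preceded by fewer than $\kappa$ lost tokens. We show that $2\kappa$ dimensions suffice to use all the IDF in $S^{[\kappa]}$. This suggests sending rare terms first. We call the ordering by decreasing $\zeta$, with ties broken by position, the *IDF order*.

### B. Representation Computation

For rank $i$ and term $t$, put $e(i,t)=\kappa N(L-i)+t$. These exponents are distinct. For a large integer $M$, define
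$$A_x(z)=\prod_{i=1}^L\bigl(1-M^{e(i,x_i)}z\bigr)^2=\sum_j a_j(x)z^j,$$
$$Q(z)=\prod_{i\in S}\bigl(1-M^{e(i,X_i)}z\bigr)^{-2}=\sum_j b_jz^j .$$
The document and query vectors are
$$\theta(x)=(a_1(x),\dots,a_{2\kappa}(x)),\qquad u=-(b_{2\kappa-1},\dots,b_0),$$
padded with a zero if $K$ is odd.

### C. Similarity Check and Decision Rule

Let $c(x)$ be the coefficient of $z^{2\kappa}$ in $A_xQ$. Since $a_0=1$, we have $\langle u,\theta(x)\rangle=b_{2\kappa}-c(x)$. The receiver thus minimizes $c$.

**Lemma 1 (Achievability).** If $M$ is large enough in terms of $L$ and $K$, then $c(x)>c(X)$ for every document $x$ that differs from $X$ at some rank in $S^{[\kappa]}$. Consequently,
$$\Pr(\text{error}\mid X,S)\le nL^L\exp\Bigl(-\sum_{i\in S^{[\kappa]}}\zeta(X_i)\Bigr).\tag{1}$$

*Proof.* After cancellation, $A_xQ=\prod_e(1-M^ez)^{2d_e}$ with $d_e\in\{-1,0,1\}$. A lost rank $i$ gives $d_e=1$ at $e(i,x_i)$. A surviving rank with $x_i\ne X_i$ gives $d_e=1$ at $e(i,x_i)$ and $d_e=-1$ at $e(i,X_i)$.

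Hence $c(x)$ is a sum over allocations $(j_e)$ of nonnegative integers with total $2\kappa$. Here $j_e\le2$ if $d_e=1$, $j_e=0$ if $d_e=0$, and $j_e$ is unrestricted if $d_e=-1$. An allocation contributes a nonzero integer multiple of $M^{\sum ej_e}$. This multiple is positive when all $j_e$ are even.

If any allocation exists, the exponent is uniquely maximized by filling the largest $e$ first. This greedy allocation has all $j_e$ even. So, as a polynomial in $M$, $c(x)$ has a positive leading coefficient, and its degree is the maximum of $\sum ej_e$.

Suppose $x_i\ne X_i$ with $i\in S^{[\kappa]}$. Let $i_1,\dots,i_k$ be the lost ranks before $i$, so that $k<\kappa$. Allocating $2$ to each $e(i_l,x_{i_l})$ and $2(\kappa-k)$ to $e(i,X_i)$ shows that
$$\deg c(x)>D_0:=2\kappa N\Bigl[\sum_{l=1}^k(L-i_l)+(\kappa-k)(L-i)\Bigr].$$
If fewer than $\kappa$ ranks are lost, then $c(X)=0$. Otherwise the greedy allocation for $X$ uses the first $\kappa$ lost ranks, of which $\kappa-k$ come after $i$. In that case
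$$\deg c(X)\le D_0-2\kappa N(\kappa-k)+2\kappa N\le D_0 .$$
Thus $c(x)-c(X)$ is an integer polynomial in $M$ with positive leading coefficient. The sum of the absolute values of its coefficients is bounded in terms of $L$ and $K$, which proves the first claim.

An error therefore requires a competitor that contains the tokens $X_i$, $i\in S^{[\kappa]}$, at distinct positions. A union bound over competitors and positions gives (1). ∎

## IV. Theoretical Results

The converse has three steps. We first extract from any sequence of schemes a finite configuration of points and halfspaces. We then bound the homology of its failing erasure patterns. Finally, we turn that bound into a bound on the success probability. Tokens are again indexed by their original positions.

### A. Preliminaries

Fix a sequence of document encoders $\theta$. All objects below depend on $n$, and we pass to subsequences freely. A set $\Omega\subseteq[N]^L$ is *large* if $\inf_n\mathsf P(\Omega)>0$ along the current subsequence.

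A *test for $S$ on $\Omega$* assigns to each $x_S$ a set $T(x_S)=\{z:\langle v,z\rangle\ge c\}$, possibly empty, such that $\theta(x)\in T(x_S)$ for all $x\in\Omega$. For $U\subseteq[L]$, let $X\sim\mathsf P$, and obtain $X'$ from $X$ by resampling the coordinates outside $U$. Put
$$\chi(T,U)=\Pr\bigl(X'\in\Omega,\ \theta(X')\in T(X_S)\bigr).$$
The test *rejects* $U$ if $\chi(T,U)\to0$. In words, documents that share only the tokens in $U$ with the query fail the test. Three facts follow from the definitions.

- **(F1)** $\chi(T,U)=\chi(T,U\cap S)$.
- **(F2)** A test for $S$ is also a test for each superset of $S$, with the same values of $\chi$.
- **(F3)** On a large set, a test for $S$ does not reject $S$, since $\chi(T,S)=\mathsf P(\Omega)$.

**Lemma 2 (Saturation).** Along a subsequence, every large set has a large subset $\Omega$ with the following property. If a test $T$ for $S$ does not reject $W\subseteq S$, then some test for $W$ rejects every subset of $W$ that $T$ rejects. We call such an $\Omega$ *saturated*.

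*Proof.* For a family $\mathcal D$ of subsets of $[L]$, call $(S,\mathcal D)$ *witnessed* if some test for $S$ rejects all members of $\mathcal D$. A witnessed pair remains witnessed on subsets and subsequences. There are finitely many pairs. Choose a subsequence and a large subset $\Omega$ that maximize the number of witnessed pairs. Any pair witnessed on a further large subset and subsequence is then already witnessed on $\Omega$.

Let $T$ and $W$ be as stated, and let $\mathcal D$ consist of the subsets of $W$ rejected by $T$. Along some subsequence, $\chi(T,W)\ge\delta>0$. For $y\in[N]^{S\setminus W}$, define
$$T^y(x_W)=T(x_W,y),\qquad \Omega^y=\{x\in\Omega:\theta(x)\in T^y(x_W)\}.$$
Let $Y$ have i.i.d. coordinates with law $\pi$. Computing $\chi$ with $\Omega$, we have
$$\mathbb E\,\mathsf P(\Omega^Y)=\chi(T,W),\qquad \mathbb E\,\chi(T^Y,U)=\chi(T,U)\quad(U\subseteq W).$$
So $\mathsf P(\Omega^Y)\ge\delta/2$ with probability at least $\delta/2$. By Markov's inequality, one such value $y$ also satisfies
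$$\sum_{U\in\mathcal D}\chi(T^y,U)\le\frac4\delta\sum_{U\in\mathcal D}\chi(T,U)\to0 .$$
Thus $(W,\mathcal D)$ is witnessed on the large set $\Omega^y$, and hence on $\Omega$. ∎

**Lemma 3 (From schemes to tests).** Fix $\gamma\in(0,1)$. Suppose that a sequence of schemes and functions $\psi_n\ge0$ satisfy $\limsup\,(P_s-\mathbb E\psi_n(X))>0$. Then there are a saturated set $\Omega$, weights $w_i\ge0$ and a family $\mathcal S$ of subsets of $[L]$ with the properties below. The weights and $\mathcal S$ do not depend on $n$. A set $U$ is called *light* if $w(U)<1-\gamma/2$, and *heavy* otherwise.

1. The schedule and the IDF order are the same for all $n$ and all $x\in\Omega$. The weights are nonincreasing along the IDF order, and $w_i\le\zeta(x_i)/\log n$ on $\Omega$.
2. Under this schedule, $\Pr(S\in\mathcal S)>\psi_n(x)$ for all $x\in\Omega$.
3. Every $S\in\mathcal S$ has a test that rejects all light sets.

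*Proof.* Let $f(x)$ and $f(x,S)$ be the conditional success probabilities. Along a subsequence, $\mathbb E(f-\psi_n)\ge\delta>0$, so the set $\{f-\psi_n\ge\delta/2\}$ is large. Put $\mathcal S(x)=\{S:f(x,S)\ge\delta/4\}$. Let $w_i(x)$ be $\min\{1,\zeta(x_i)/\log n\}$ rounded down to a multiple of $\gamma/(4L)$.

The schedule, the IDF order, $\mathcal S(x)$ and $w(x)$ take boundedly many values. Pass to a large subset and a subsequence on which they are constant, and apply Lemma 2. This gives property 1. Property 2 follows from $f(x)\le\Pr(S\in\mathcal S)+\delta/4$.

Fix $S\in\mathcal S$. On $\Omega$, the query vector is a function $u(x_S)$. Suppose that a fresh document scores at least as high as $x$ with probability $a$. The number $Z$ of such competitors is $\mathrm{Bin}(n-1,a)$, so
$$\delta/4\le f(x,S)\le\mathbb E\frac1{1+Z}\le\frac1{na}.\tag{2}$$
Let $T(x_S)$ be the halfspace with normal $u(x_S)$ whose threshold is the lowest score of a document in $\Omega$ extending $x_S$. Take it to be empty if there is no such document. By (2), the vector of a fresh document lies in $T(x_S)$ with probability at most $4/(\delta n)$.

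If $U\subseteq S$ is light and $x\in\Omega$, then $\prod_{i\in U}\pi_{x_i}\ge n^{-1+\gamma/4}$. Conditioning a fresh document to agree with $x$ on $U$ therefore multiplies probabilities by at most $n^{1-\gamma/4}$. Values on $U$ that do not extend to $\Omega$ contribute nothing to $\chi$. Hence $\chi(T,U)\le4n^{-\gamma/4}/\delta\to0$, and (F1) gives property 3. ∎

**Lemma 4 (A finite configuration).** Given finitely many tests on a large set, there are points $\theta_\alpha\in\mathbb R^K$, $\alpha\in[3]^L$, with the following property. For each given test $T$, with pattern $S$, there are vectors $u_{T,\alpha_S}$ such that
$$\langle u_{T,\alpha_S},\theta_\alpha-\theta_{\alpha'}\rangle>0\quad\text{whenever $T$ rejects }\{i:\alpha_i=\alpha'_i\}.$$

*Proof.* Draw three independent tokens for each position. Let $x^\alpha$ use the $\alpha_i$-th token at position $i$. Apply $\mathbb EZ^3\ge(\mathbb EZ)^3$, for $Z\ge0$, once per position. This shows that all $3^L$ documents lie in $\Omega$ with probability at least $\mathsf P(\Omega)^{3^L}$, which is bounded away from zero.

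If $T$ rejects the agreement set of $\alpha$ and $\alpha'$, the event $\{x^{\alpha'}\in\Omega,\ \theta(x^{\alpha'})\in T(x^\alpha_S)\}$ has vanishing probability. For large $n$, some outcome therefore has all documents in $\Omega$ and avoids all these events. Take $\theta_\alpha=\theta(x^\alpha)$, and let $u_{T,\alpha_S}$ be the normal of $T(x^\alpha_S)$. ∎

### B. Topological Dimension Bound

The next lemma is the only step of the converse that uses the value of $K$.

**Lemma 5 (Dimension bounds homology).** Let $\Delta$ be a complex on $[L]$. Suppose there are points $\theta_\alpha\in\mathbb R^K$, $\alpha\in[3]^L$, and vectors $u_{S,\alpha_S}$ for $S\notin\Delta$, such that
$$\langle u_{S,\alpha_S},\theta_\alpha-\theta_{\alpha'}\rangle>0\quad\text{whenever }\{i\in S:\alpha_i=\alpha_i'\}\in\Delta.\tag{3}$$
Then, for all $W\subseteq[L]$ and $a\ge0$,
$$\tilde H_{a-1}(\Delta_W)\ne0\ \Longrightarrow\ |W|-a\le\kappa.\tag{4}$$

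*Proof.* See Appendix A. ∎

**Lemma 6 (Homology bounds reliability).** Let $w_1\ge\dots\ge w_L\ge0$, and call $U$ heavy if $w(U)$ is at least a fixed positive threshold. Let $\Delta$ be a complex that satisfies (4) and contains every set that is not heavy. If $S$ contains each index independently with probability $p$, then
$$\Pr(S\notin\Delta)\le\Pr\bigl(S^{[\kappa]}\text{ is heavy}\bigr).$$

*Proof.* See Appendix B. ∎

### C. Optimal Error Probability

Send each token once, in IDF order, and let
$$J=\sum_{i\in S^{[\kappa]}}\zeta(X_i)$$
be the IDF collected before the $\kappa$-th erasure.

**Theorem 1 (Optimal retrieval without repetition).** Under Assumption 1, for every fixed $\gamma\in(0,1)$,
$$\Pr\bigl(J\ge(1+\gamma)\log n\bigr)-L^Ln^{-\gamma}\ \le\ P_n^*(K)\ \le\ \Pr\bigl(J\ge(1-\gamma)\log n\bigr)+o(1).$$

*Proof.* The lower bound follows from (1).

Suppose the upper bound fails. Apply Lemma 3 with $\psi_n(x)=\Pr(J\ge(1-\gamma)\log n\mid X=x)$, and number the positions in IDF order. Define
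$$\Delta=\{S:\text{no test for $S$ rejects all light sets}\}.$$
By (F3), $\Delta$ contains every light set. By (F2), it is a complex. By property 3, it is disjoint from $\mathcal S$.

For each $S\notin\Delta$, choose a test $T_S$ that rejects all light sets. This test also rejects every $W\subseteq S$ with $W\in\Delta$. Otherwise, saturation and (F1) would give a test for $W$ that rejects all light sets.

Lemma 4 and (F1) now yield a configuration satisfying (3). By Lemmas 5 and 6, for $x\in\Omega$,
$$\Pr(S\in\mathcal S)\le\Pr(S\notin\Delta)\le\Pr\bigl(w(S^{[\kappa]})\ge1-\gamma/2\bigr)\le\psi_n(x).$$
This contradicts property 2. ∎

**Corollary 1.** Under Assumption 1, suppose that $\log n/\log N\to\beta\in(0,\infty)$.

(a) If $\pi$ is uniform, $\beta$ is not an integer and $s=\lceil\beta\rceil$, then
$$\lim_{n\to\infty}P_n^*(K)=\Pr\bigl(\mathrm{Bin}(\min\{L,\,s+\kappa-1\},\,1-\epsilon)\ge s\bigr).\tag{5}$$

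(b) If $\pi_t\propto1/t$ (Zipf's law), then
$$\lim_{n\to\infty}P_n^*(K)=\Pr\Bigl(\sum_{i\in S^{[\kappa]}}U_i>\beta\Bigr).$$
Here $U_1\ge\dots\ge U_L$ are the order statistics of $L$ independent uniform variables on $[0,1]$, independent of $S$.

*Proof.* In (a), $J=|S^{[\kappa]}|\log N$. At least $s$ tokens survive before the $\kappa$-th erasure exactly when at least $s$ of the first $\min\{L,s+\kappa-1\}$ survive. In (b), $\zeta(X_i)/\log N$ converges in law to a uniform variable on $[0,1]$. In both cases the limit law of $J/\log N$ has no atom at $\beta$, so we may let $\gamma\to0$ in Theorem 1. ∎

Now let $K\to\infty$ in (5), with $\beta/K\to\rho$ and $L\ge s+\kappa-1$. By the law of large numbers, the success probability tends to one if $\rho<\frac{1-\epsilon}{2\epsilon}$, and to zero if $\rho>\frac{1-\epsilon}{2\epsilon}$. In this iterated limit, the largest reliably searchable corpus satisfies
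$$\log n\sim\frac{1-\epsilon}{2\epsilon}\,K\log N.\tag{6}$$

Returning the top $k=n^{o(1)}$ documents does not change Theorem 1, since it only multiplies the upper bounds in (2) by $k$. The converse also covers cosine similarity, by normalizing the document vectors. It covers Euclidean distance with $K+1$ in place of $K$, by appending $\|\theta\|_2^2$.

### D. Adaptive Repetition Under Token Erasures

Unequal repetition makes the loss probabilities unequal, so Lemma 6 no longer applies. We replace it with a concentration bound.

**Lemma 7.** Let $S\subseteq[m]$ omit each $i$ independently with probability $\epsilon_i\in(0,1)$, and put $p_i=1-\epsilon_i$. Let $V(S)\subseteq S$ be increasing in $S$, and suppose that
$$|\{i\notin S:i\in V(S\cup\{i\})\}|\le\kappa\quad\text{for all }S.\tag{7}$$
Let $0\le w_i\le\omega$, and suppose that
$$F:=\max\Bigl\{\sum_iz_ip_iw_i:\ z\in[0,1]^m,\ \sum_iz_i\epsilon_i\le\kappa\Bigr\}\le1.\tag{8}$$
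Then, for $0<t\le1$,
$$\Pr\bigl(w(V(S))\ge F+2t\bigr)\le2\exp\Bigl(-\frac{t^2}{4(\omega+1/\kappa)}\Bigr).$$

*Proof.* See Appendix C. ∎

For a document $x$, define
$$\begin{aligned}C(x)=\max_{r\in\mathbb Z_{\ge0}^L}\quad&\sum_i(1-\epsilon^{r_i})\,\zeta(x_i)\\ \text{s.t.}\quad&\sum_ir_i\le B,\qquad\sum_{i:\,r_i\ge1}\epsilon^{r_i}\le\kappa.\end{aligned}\tag{9}$$
The objective and the budget constraint are those proposed in [1], with IDF as the score. The last constraint charges $2\epsilon^{r}$ dimensions to a token that is sent $r\ge1$ times.

**Theorem 2 (Optimal redundancy allocation).** Under Assumption 1, fix $\gamma\in(0,1)$ and $\omega>0$. Suppose that $\zeta(t)\le\omega\log n$ for every term $t$, and put
$$\eta=2\exp\Bigl(-\frac{\gamma^2}{256(\omega+1/\kappa)}\Bigr).$$
Then
$$P_n^*(K,B)\ge\Pr\bigl(C(X)\ge(1+\gamma)\log n\bigr)-\eta-o(1),$$
$$P_n^*(K,B)\le\Pr\bigl(C(X)\ge(1-\gamma)\log n\bigr)+\eta+o(1).$$

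The term $\eta$ does not depend on $L$, $B$, $\epsilon$ or $\pi$. It vanishes as $K\to\infty$ and $\omega\to0$, so $C(X)=\log n$ is a sharp threshold in that regime.

*Proof.* We may assume $\omega\le\gamma/8$, since otherwise $\eta>1$. We use twice that a linear program of the form (8) has an optimum with at most one fractional coordinate. Dropping that coordinate costs at most $\omega$.

*Lower bound.* Suppose $C(x)\ge(1+\gamma)\log n$, and let $r$ attain (9). Put $w_i=\zeta(x_i)/\log n$, $\epsilon_i=\epsilon^{r_i}$ and $p_i=1-\epsilon_i$. On the sent positions, $z_i=1-\gamma/4$ is feasible for the program in (8) with $\kappa$ replaced by $(1-\gamma/4)\kappa$. Its value is at least $1+\gamma/2$. Hence some set $A$ of sent positions satisfies
$$\sum_{i\in A}\epsilon_i\le(1-\gamma/4)\kappa,\qquad\sum_{i\in A}p_iw_i\ge1+3\gamma/8 .$$
Schedule $A$ first, with the counts $r_i$, and send nothing else.

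By Bernstein's inequality, at least $\kappa$ tokens of $A$ are lost with probability at most $e^{-\gamma^2\kappa/32}$. By the lower-tail Chernoff bound, $w(S)\le1+\gamma/8$ with probability at most $e^{-\gamma^2/(44\omega)}$. Each bound is at most $\eta/2$. Outside these two events, $S^{[\kappa]}=S$, and (1) bounds the error by $L^Ln^{-\gamma/8}$.

*Upper bound.* Suppose it fails, and apply Lemma 3 with $\psi_n(x)=\mathbf 1\{C(x)\ge(1-\gamma)\log n\}+\eta$. By property 2, $\Pr(S\in\mathcal S)>\eta$, and $C(x)<(1-\gamma)\log n$ on $\Omega$. Define
$$V(S)=\{i\in S:\text{some test for $S$ rejects }S\setminus\{i\}\}.$$
This map is increasing by (F1) and (F2).

To verify (7), let $I$ be the set counted there. For $i\in I$, choose a test $T_i$ for $S\cup\{i\}$ that rejects $S$. Apply Lemma 4, and freeze the indices $\alpha_j$ for $j\notin I$. For each nonempty $I'\subseteq I$, use the vectors of $T_{\min I'}$. This gives (3) on the ground set $I$ with $\Delta=\{\emptyset\}$. Lemma 5 with $a=0$ yields $|I|\le\kappa$.

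Next, no test for $S$ rejects $V(S)$. To see this, suppose $V(S)\subsetneq W\subseteq S$ and some test for $W$ rejects $V(S)$. Pick $i\in W\setminus V(S)$. Since $V(W)\subseteq V(S)$, that test does not reject $W\setminus\{i\}$. By saturation, some test for $W\setminus\{i\}$ rejects $V(S)$. Starting from $W=S$, we would reach a test for $V(S)$ that rejects $V(S)$, contradicting (F3).

By property 3, $V(S)$ is therefore heavy for every $S\in\mathcal S$. Now apply Lemma 7 to the sent positions. Rounding an optimum of (8) down gives a feasible point of (9), so $F<1-\gamma+\omega$. With $t=\gamma/8$, we have $F+2t\le1-\gamma/2$. Thus $\Pr(S\in\mathcal S)\le\eta$, a contradiction. ∎

### E. Complexity

Each encoder of Section III takes $O(LK)$ arithmetic operations, given the powers of $M$. For fixed $L$ and $K$, however, its integers can have order $N$ bits. It shows that the converse is tight, but it is not a practical encoder.

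For uniform terms, short words achieve a constant fraction of (6). Suppose $L\ge g\kappa$, where $g=\lfloor1/\epsilon\rfloor$, and form $\kappa$ blocks of $g$ tokens. Encode each block as an integer $h\in[N^g]$ and store $(h,h^2)$. The query uses $(2h,-1)$ for an intact block and $(0,0)$ otherwise.

On an intact block, a document with value $h'$ scores $h^2-(h-h')^2$. Only documents that match all intact blocks can tie the target. This gives $gp^g/2$ tokens per dimension with words of $O(g\log N)$ bits. Its ratio to the capacity is
$$g\epsilon p^{g-1}\ge\bigl(g/(g+1)\bigr)^g\ge1/e,$$
because the left side increases in $\epsilon$ on $[1/(g+1),1/g]$. The ratio tends to one as $\epsilon\to1$.

## V. Numerical Results

The table evaluates the limiting optimal error probability from (5) for uniform terms, $2<\beta<3$ and $L\ge10$. In this setting, three surviving tokens identify the target.

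| $\epsilon$ | $K=2$ | $K=4$ | $K=8$ | $K=16$ |
|---|---|---|---|---|
| 0.1 | 0.271 | 0.0523 | 0.00127 | $3.7\times10^{-7}$ |
| 0.3 | 0.657 | 0.348 | 0.0705 | 0.00159 |
| 0.5 | 0.875 | 0.688 | 0.344 | 0.0547 |

These values are error floors: they do not decrease as $L$ grows. In contrast, direct token matching has limiting error $\Pr(\mathrm{Bin}(L,p)<3)$, which tends to zero with $L$. The values are also unchanged when $K$ is raised to the next odd number.

## VI. Conclusion

For i.i.d. documents and corpus-independent encoders, in the large-vocabulary limit, an optimal $K$-dimensional embedding collects the IDF of the rarest tokens up to the $\lfloor K/2\rfloor$-th erasure. When $K$ is large and no token dominates, optimal repetition is governed by the additive program (9).

Our converse gives no rate of convergence, and it does not address a fixed vocabulary with growing $K$ and $L$. That regime remains open here. So do the exact capacity with short words and the case of queries containing tokens absent from the target.

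## Appendix A: Proof of Lemma 5

Freezing the indices outside $W$ preserves (3) for $\Delta_W$. We may therefore take $W=[L]$. Assuming $\tilde H_{a-1}(\Delta)\ne0$, we show that $K+2a\ge2L$.

*Step 1: An odd map.* Let $Y$ be the union of three rays with a common origin. For $y\in Y^L$, let $\operatorname{supp}y$ be the set of nonzero coordinates. For $i\in\operatorname{supp}y$, let $\alpha_i(y)\in[3]$ be the ray containing $y_i$, and let $|y_i|$ be its distance from the origin. Let $\operatorname{ag}(y,y')$ be the set of $i$ for which $y_i$ and $y'_i$ lie on the same open ray. Define the closed sets
$$Y_\Delta=\{y:\operatorname{supp}y\in\Delta\},\qquad Z=\{(y,y'):\operatorname{ag}(y,y')\in\Delta\},\qquad Z_0=Y_\Delta\times Y_\Delta\subseteq Z.$$
The group $\mathbb Z_2$ acts by swapping $y$ and $y'$. Consider the continuous map
$$u(y)=\sum_{S\subseteq\operatorname{supp}y,\ S\notin\Delta}\Bigl(\prod_{i\in S}|y_i|\Bigr)u_{S,\alpha_S(y)} .$$

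Given $(y,y')\in Z$, extend their ray labels to $\alpha,\alpha'\in[3]^L$ that agree exactly on $\operatorname{ag}(y,y')$. By (3),
$$\langle u(y),\theta_\alpha-\theta_{\alpha'}\rangle\ge0\ge\langle u(y'),\theta_\alpha-\theta_{\alpha'}\rangle .$$
The first inequality is strict if $y\notin Y_\Delta$, and the second is strict if $y'\notin Y_\Delta$. So $u(y)-u(y')$ does not vanish on $Z\setminus Z_0$. Normalizing it gives an equivariant map from $Z\setminus Z_0$ to $\mathbb S^{K-1}$ with the antipodal action.

Let $h^*$ denote compactly supported Borel cohomology with coefficients in $\mathbb F_2$. Thus $h^*(Z)=\tilde H^*(Z^+\wedge_{\mathbb Z_2}\mathbb S^\infty_+)$, where $Z^+$ is the one-point compactification. It is a module over $H^*(\mathbb{RP}^\infty)=\mathbb F_2[\nu]$. On the quotient of $Z\setminus Z_0$, the class $\nu$ is pulled back from $\mathbb{RP}^{K-1}$. Therefore
$$\nu^K\,h^*(Z\setminus Z_0)=0.\tag{10}$$

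*Step 2: $Z$ has no cohomology in low degrees.* Consider the pairs in $Y\times Y$ that do not lie on a common open ray. They form six closed quadrants glued in a cycle, which is a copy of $\mathbb R^2$. The remaining pairs form three open quadrants.

Hence, for $A\in\Delta$, the set $\{\operatorname{ag}=A\}$ is a disjoint union of $3^{|A|}$ copies of $\mathbb R^{2L}$. Filter $Z$ by the closed subsets $\{|\operatorname{ag}|\le j\}$. The long exact sequences of this filtration give $H_c^d(Z)=0$ for $d<2L$. The Serre spectral sequence over $\mathbb{RP}^\infty$ then gives
$$h^d(Z)=0\qquad(d<2L).\tag{11}$$

*Step 3: A class on $Z_0$.* The open cone over $\Delta$ is a proper retract of $Y_\Delta$, through $y\mapsto(|y_i|)_i$. Its compactly supported cohomology in degree $a$ is $\tilde H^{a-1}(\Delta)\ne0$. Choose a nonzero $\varphi\in H_c^a(Y_\Delta)$.

We use Steenrod's external square [17, Sec. 4.L], applied to the finite CW complex $Y_\Delta^+$. It provides a class $\lambda\in h^{2a}(Y_\Delta\times Y_\Delta)$ whose restriction to the diagonal is
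$$\sum_{j=0}^a\nu^{a-j}\,\mathrm{Sq}^j\varphi\ \in\ H_c^*(Y_\Delta)[\nu],\qquad\mathrm{Sq}^0\varphi=\varphi .$$
For $a=0$, the space $Y_\Delta$ is a point and $\lambda=1$. The restriction is a nonzero element of a free $\mathbb F_2[\nu]$-module. Thus $\nu^K\lambda\ne0$.

*Step 4: Comparison.* The sequence
$$h^d(Z)\to h^d(Z_0)\xrightarrow{\ \partial\ }h^{d+1}(Z\setminus Z_0)$$
is exact and $\mathbb F_2[\nu]$-linear. By (10), $\partial(\nu^K\lambda)=\nu^K\partial\lambda=0$. So the nonzero class $\nu^K\lambda$ comes from $h^{K+2a}(Z)$. By (11), $K+2a\ge2L$. ∎

## Appendix B: Proof of Lemma 6

If $L\le\kappa$, then $S^{[\kappa]}=S$ and the claim is immediate. Assume $L>\kappa$.

Let $\mathbb F$ be an infinite field of characteristic two, and let $R=\mathbb F[\xi_1,\dots,\xi_L]$. For an upward closed family $\mathcal A$, let $I_{\mathcal A}$ be the ideal generated by the monomials $\xi^U=\prod_{i\in U}\xi_i$ with $U\in\mathcal A$. Write $\mathrm{Hilb}$ for the Hilbert series evaluated at $p$. Grouping monomials by support gives
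$$\mathrm{Hilb}(R/I_{\mathcal A})=\sum_{U\notin\mathcal A}(p/\epsilon)^{|U|}=\epsilon^{-L}\Pr(S\notin\mathcal A).\tag{12}$$
Let $I$ be the ideal of the sets outside $\Delta$. Let $I_1$ be the ideal of the upward closed family $\{U:U^{[\kappa]}\text{ is heavy}\}$.

Hochster's formula [18, Thm. 5.5.1] states that the Betti number of $R/I$ in homological degree $j$ and multidegree $W$ is $\dim\tilde H_{|W|-j-1}(\Delta_W;\mathbb F)$. All Betti numbers in other multidegrees vanish. By (4), $R/I$ thus has projective dimension at most $\kappa$. The Auslander–Buchsbaum formula [18, Thm. 1.3.3] states that depth and projective dimension sum to $L$. So $R/I$ has depth at least $L-\kappa$.

We can therefore choose linear forms $\ell=(\ell_1,\dots,\ell_{L-\kappa})$ with two properties:

- they form a regular sequence on $R/I$;
- any $\kappa$ of the variables span the linear forms modulo $\ell$.

Indeed, each successive form need only avoid finitely many proper subspaces. These are the linear parts of the associated primes of the current quotient, and the spans of the earlier forms together with $\kappa$ variables.

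We claim that $\xi^U\in I_1+(\ell)$ for every heavy $U$, and use induction on $\sum_{i\in U}i$. If $U=U^{[\kappa]}$, then $\xi^U\in I_1$. Otherwise some $j\in U$ is preceded by $\kappa$ indices $i_1,\dots,i_\kappa\notin U$. Modulo $\ell$, the variable $\xi_j$ is a linear combination of $\xi_{i_1},\dots,\xi_{i_\kappa}$. So $\xi^U$ is a combination of the monomials of the sets $(U\setminus\{j\})\cup\{i_l\}$. These sets are heavy because $w_{i_l}\ge w_j$, and they have smaller index sums. This proves the claim.

Every set outside $\Delta$ is heavy, so $I+(\ell)\subseteq I_1+(\ell)$. Dividing a graded module by one linear form multiplies $\mathrm{Hilb}$ by at least $1-p=\epsilon$, with equality if the form is regular. Therefore
$$\epsilon^{L-\kappa}\,\mathrm{Hilb}(R/I)=\mathrm{Hilb}\bigl(R/(I,\ell)\bigr)\ge\mathrm{Hilb}\bigl(R/(I_1,\ell)\bigr)\ge\epsilon^{L-\kappa}\,\mathrm{Hilb}(R/I_1).$$
By (12), this says that $\Pr(S\in\Delta)\ge\Pr(S^{[\kappa]}\text{ is not heavy})$. ∎

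## Appendix C: Proof of Lemma 7

We first show that, for $0\le\tau<1$,
$$\mathbb E\prod_{i\in V(S)}\Bigl(1+\tau\frac{\epsilon_i}{p_i}\Bigr)\le(1-\tau)^{-\kappa}.\tag{13}$$
Let $s_0=-\log(1-\tau)$. For $0\le s\le s_0$, let $\mathbb E_s$ refer to the loss probabilities $q_i(s)=e^{-s}\epsilon_i$. Define
$$g_i(s)=\frac{1-q_i(s_0)}{1-q_i(s)}\ge1,\qquad G_s(S)=\prod_{i\in V(S)}g_i(s).$$
Differentiation gives
$$\frac{d}{ds}\mathbb E_sG_s=\mathbb E_s\sum_{i\notin S}\bigl[G_s(S\cup\{i\})-G_s(S)\bigr]-\mathbb E_s\Bigl[G_s(S)\sum_{i\in V(S)}\frac{q_i}{1-q_i}\Bigr].$$
All terms in the first sum are nonnegative, because $V$ is increasing. Keep only those with $i\in V(S\cup\{i\})$. By (7), there are at most $\kappa$ of them.

For $i\notin S$, the probability of $S$ is $q_i/(1-q_i)$ times that of $S\cup\{i\}$. So the retained terms $G_s(S\cup\{i\})$ cancel the second expectation exactly. Hence $\frac d{ds}\mathbb E_sG_s\ge-\kappa\,\mathbb E_sG_s$. Since $G_{s_0}=1$, we get $\mathbb E_0G_0\le e^{\kappa s_0}$, which is (13).

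By linear programming duality, there is $\mu\ge0$ with
$$F=\mu\kappa+F_1,\qquad F_1=\sum_i(p_iw_i-\mu\epsilon_i)_+ .$$
Put $v_i=\min\{w_i,\mu\epsilon_i/p_i\}$ and $D=\omega+1/\kappa$. Then
$$w(V(S))\le\sum_{i\in V(S)}v_i+\sum_{i\in S}(w_i-v_i).$$

The second sum has independent terms in $[0,\omega]$ and mean $F_1\le1$. By Bernstein's inequality, it reaches $F_1+t$ with probability at most $e^{-t^2/(4\omega)}$.

For the first sum, take $\lambda=t/(2D)$ and $\tau=\mu\lambda$. Since $\mu\kappa\le1$, we have $\tau\le1/2$, and so $-\log(1-\tau)\le\tau+\tau^2$. Also $\lambda\omega\le1/2$, and
$$1+\tau\epsilon_i/p_i\ge1+\lambda v_i\ge\exp\bigl(\lambda(1-\lambda\omega/2)v_i\bigr).$$
Markov's inequality and (13) now give
$$\begin{aligned}\Pr\Bigl(\sum_{i\in V(S)}v_i\ge\mu\kappa+t\Bigr)&\le\exp\bigl(\kappa(\tau+\tau^2)-\lambda(1-\lambda\omega/2)(\mu\kappa+t)\bigr)\\&\le\exp(-\lambda t+\lambda^2D)=e^{-t^2/(4D)}.\end{aligned}$$
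A union bound completes the proof. ∎

## References

[1] S. Ghasvarianjahromi, J. Barr, Y. Yakimenka, and J. Kliewer, "Context-aware search and retrieval under token erasure," arXiv:2604.18424, 2026.

[2] S. Ghasvarianjahromi, Y. Yakimenka, and J. Kliewer, "Context-aware search and retrieval over erasure channels," in *Proc. IEEE Inf. Theory Workshop*, 2025, pp. 821–826.

[3] Y. Luan, J. Eisenstein, K. Toutanova, and M. Collins, "Sparse, dense, and attentional representations for text retrieval," *Trans. Assoc. Comput. Linguistics*, vol. 9, 2021.

[4] O. Weller, M. Boratko, I. Naim, and J. Lee, "On the theoretical limitations of embedding-based retrieval," arXiv:2508.21038, 2025.

[5] Z. Wang *et al.*, "$\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval," arXiv:2601.20844, 2026.

[6] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, "Is dimensionality a barrier for retrieval models?" arXiv:2605.23556, 2026.

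[7] R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff, "Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity," arXiv:2607.20393, 2026.

[8] M. Agarwal, V. Agrawal, S. Basu, A. Garg, and K. Shiragur, "Retrieval needs multivectors: An exponential separation," arXiv:2608.21494, 2026.

[9] Y. Minsky, A. Trachtenberg, and R. Zippel, "Set reconciliation with nearly optimal communication complexity," *IEEE Trans. Inf. Theory*, vol. 49, no. 9, 2003.

[10] M. Göös, N. Harms, V. Imbach, and D. Sokolov, "Sign-rank of $k$-Hamming distance is constant," arXiv:2506.12022, 2025.

[11] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[12] H. Hatami, K. Hosseini, and X. Meng, "A Borsuk–Ulam lower bound for sign-rank and its applications," in *Proc. ACM STOC*, 2023.

[13] F. Frick, K. Hosseini, and A. Vasileuski, "A $\mathbb Z_2$-topological framework for sign-rank lower bounds," arXiv:2604.01510, 2026.

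[14] R. P. Stanley, "The upper bound conjecture and Cohen–Macaulay rings," *Stud. Appl. Math.*, vol. 54, 1975.

[15] M. O. Ball and J. S. Provan, "Bounds on the reliability polynomial for shellable independence systems," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[16] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[17] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[18] W. Bruns and J. Herzog, *Cohen–Macaulay Rings*, rev. ed. Cambridge Univ. Press, 1998.
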